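# An Upper Bound on Oblivious Transfer Capacity Below the Tension Bound, and a Sharp Threshold under Side-Channel Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 1-out-of-2 string oblivious transfer (OT) over discrete memoryless channels with passive parties. The best known general upper bound on the OT capacity is the tension bound of Rao and Prabhakaran. Suda and Watanabe left open whether it is tight for the binary symmetric channel (BSC). We derive a new single-letter upper bound and show that the tension bound is not tight at any crossover probability $0<q<q^*=(\sqrt2-1)/2\approx0.207$. The new bound also holds when the parties are assisted by an arbitrary side channel whose Shannon capacity is deducted from the rate. In this assisted setting, $q^*$ is an exact threshold: for $q^*\le q\le\frac12$, a new protocol with erasure side channels approaches the Shannon capacity $1-h(q)$. We also determine when the assisted capacity of the binary symmetric erasure channel equals its Shannon capacity, and we find the assisted capacity of every Z-channel. We do not settle whether the side channel can be removed.

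## I. Introduction

Two parties connected only by a noiseless channel cannot compute most functions with information-theoretic security. Oblivious transfer (OT) removes this obstacle [1], and a noisy channel suffices to realize it [2]. Nascimento and Winter [3] defined the OT capacity to measure how much OT one channel use can supply. Ahlswede and Csiszár [4] gave general bounds and determined the capacity of a class of erasure channels. Rao and Prabhakaran [6] strengthened the upper bound by means of the tension region of [5]. We call their result the *tension bound*.

For the binary symmetric channel (BSC) with crossover probability $q$, the lower bound has been improved repeatedly. Suda, Watanabe and Yamaguchi [7] made the erasure emulation of [4] recursive. Suda and Watanabe [8] added polarization and interactive key agreement. Recently, Koyama and Watanabe [9] achieved $h(2q(1-q))-h(q)$ by reverse reconciliation; they also report a concurrent low-noise lower bound of Mergen [10].

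The upper bound used in [7]–[9] is still the tension bound, and [8] ends with the question of its tightness. For $0.147\le q\le\frac12$, that bound is just the Shannon capacity. The question therefore includes a basic one: how noisy must a channel be before OT can run as fast as ordinary communication?

In this paper, we prove the following for passive parties. Let $q^*=(\sqrt2-1)/2$.

1. For every $0<q<q^*$, the OT capacity of the BSC is strictly below the tension bound.
2. The same holds for the *assisted* OT capacity, in which any side channel may be used at the price of its Shannon capacity. For $q^*\le q\le\frac12$, the assisted capacity equals $1-h(q)$.
3. For the binary symmetric erasure channel (BSEC) with erasure probability $p\le\frac12$ and crossover probability $q\le\frac12$, the assisted capacity equals the Shannon capacity if and only if $(1-p)q\ge(1-2p)q^*$. In particular, this condition is necessary without assistance.
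4. For every Z-channel, the example left open in [6], the assisted capacity equals the tension bound.

The idea of the upper bound is to put the two possible receivers, one for each choice bit, on a common probability space. Near the Shannon capacity, their outputs must be almost independent given the transcript. We make this a statement about single letters by the wringing technique of Dueck [12] and Ahlswede [13]. Wringing alone is not enough, because the transcript could reveal the input and so make the outputs independent for free. We rule this out by comparing the protocol with its execution over a useless channel, as in the converses of Tyagi and Watanabe [11]. The new step is to keep the slack in that comparison, which controls how the public posteriors of input and output can be correlated. The resulting constant $q^*$ is the one known from binary multiple descriptions [13]–[15].

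The idea of the protocol is to impose any desired joint distribution on the two receivers' outputs by an oblivious table lookup. The lookup consumes an erasure channel, but we randomize the table so that the whole Shannon capacity of that channel is recovered as OT. At the end, the sender decodes two candidates for the receiver's data, as in interactive hashing [21] and in [9]. One candidate is defined by dummy messages, a device taken from [8].

## II. Problem Formulation

Alphabets are finite and logarithms are binary. We write $I(X\wedge Y)$ for mutual information, $D(\cdot\|\cdot)$ for divergence, $d_{\mathtt{var}}$ for variational distance, and $h$ for the binary entropy. Also, $[n]=\{1,\dots,n\}$ and $\bar b=1-b$. The Shannon capacity of $W:\mathcal X\to\mathcal Y$ is $C(W)$. We delete output symbols that never occur and assume $|\mathcal Y|\ge2$.

The sender $\mathcal P_1$ holds uniform strings $K_0,K_1\in\{0,1\}^l$, and the receiver $\mathcal P_2$ holds a uniform bit $B$, all independent. The parties have private randomness and use $W$ a total of $n$ times. They may exchange any finite number of finite-length noiseless messages before, between and after these uses, and the inputs may be chosen adaptively. Let $\Pi$ be the transcript and $\hat K$ the receiver's output. The requirements are

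$$\Pr(\hat K\ne K_B)\le\varepsilon,\tag{1}$$

$$d_{\mathtt{var}}(P_{K_{\bar B}Y^n\Pi B},\,P_{K_{\bar B}}\times P_{Y^n\Pi B})\le\delta_1,\tag{2}$$

$$d_{\mathtt{var}}(P_{BK_0K_1X^n\Pi},\,P_B\times P_{K_0K_1X^n\Pi})\le\delta_2.\tag{3}$$

Adding each party's private randomness to its view does not change these requirements [6]. A rate $R\ge0$ is achievable if there are protocols with $l\ge nR$ and $\varepsilon,\delta_1,\delta_2\to0$ as $n\to\infty$. The supremum of such rates is $C_{\mathtt{OT}}(W)$.

Let $W\times W'$ denote two channels used in parallel. The *assisted OT capacity* is

$$C^{\mathtt a}_{\mathtt{OT}}(W):=\sup_{W'}\,\big[C_{\mathtt{OT}}(W\times W')-C(W')\big],$$

where $W'$ ranges over discrete memoryless channels. The definition is in the spirit of potential capacities [17]. Since $C$ is additive, $C^{\mathtt a}_{\mathtt{OT}}$ is the smallest upper bound $F$ on $C_{\mathtt{OT}}$ that satisfies

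$$F(W\times W')\le F(W)+C(W')\quad\text{for all }W,W'.\tag{4}$$

## III. Review of Tension Bound and Standard Tools

*Tension Bound:* By [6, Theorem 1] (see [9, Sec. II-C] for the security definition used here), $C_{\mathtt{OT}}(W)$ is at most

$$C_{\mathtt{RP}}(W):=\max_{P_X}\min_{J-X-Y}\big[I(X\wedge J|Y)+I(X\wedge Y|J)\big].\tag{5}$$

This bound satisfies (4). Indeed, for $W\times W'$ we may generate $J$ from $X$ alone. Then $I(XX'\wedge J|YY')\le I(X\wedge J|Y)$ and $I(XX'\wedge YY'|J)\le I(X\wedge Y|J)+C(W')$. Hence

$$C_{\mathtt{OT}}(W)\le C^{\mathtt a}_{\mathtt{OT}}(W)\le C_{\mathtt{RP}}(W)\le C(W).\tag{6}$$

For the BSC with uniform input, the bracket in (5) is $1-h(q)+I(J\wedge X)-2I(J\wedge Y)$. Since $I(J\wedge Y)\le(1-2q)^2I(J\wedge X)$ [20], the tension bound is $1-h(q)$ whenever $(1-2q)^2\le\frac12$.

*Privacy Amplification:* We use two forms of the leftover hash lemma [18, Ch. 7].

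First, let $Z$ be uniform on a set $\mathcal A$, and let $G$ be a random function into $\{0,1\}^\kappa$. Then $(G,G(Z))$ is within variational distance $\frac12\sqrt{2^\kappa/|\mathcal A|}$ of $G$ paired with an independent uniform string.

Second, let $(Z^m,\tilde Z^m)$ be i.i.d., and fix $\Delta>0$. Suppose an observer sees $\tilde Z^m$, independent randomness, and an arbitrary $\kappa$-bit message. Then a universal hash of $Z^m$ of length at most $m(H(Z|\tilde Z)-\Delta)-\kappa$ is asymptotically uniform and independent of that view and of the hash function.

*Table Lookup:* Let $W_{k,M}$ consist of $k\ge2$ parallel $M$-ary erasure channels, each with erasure probability $1-\frac1k$. Then $C_{\mathtt{OT}}(W_{k,M})=C(W_{k,M})=\log M$ [4].

In a *lookup*, $\mathcal P_1$ has a table of $k$ entries from $[M]$, $\mathcal P_2$ learns only the entry it chooses, and $\mathcal P_1$ learns nothing. With probability tending to one, $n$ uses of $W_{k,M}$ give $m=\lfloor n(1-\Delta)\rfloor$ lookups [19].

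To see this, let $\mathcal P_1$ send uniform symbols. For each lookup, $\mathcal P_2$ names $k$ fresh random positions, with an unerased one at its chosen index and erased ones elsewhere. Then $\mathcal P_1$ sends the entries, using the named symbols as one-time pads. The array of positions is uniformly distributed whatever the choices are, and the unchosen entries are perfectly hidden. We may thus treat lookups as ideal.

## IV. Upper Bound by Wringing

Fix a finite set $\mathcal J$, a channel $\Gamma:\mathcal X\to\mathcal J$, and a channel $Q:\mathcal J\to\mathcal Y$ with positive entries. For $(X,J,Y)\sim P_X(x)\Gamma(j|x)W(y|x)$, put

$$u(P_X):=I(X\wedge J|Y)+\mathbb E\log\frac{W(Y|X)}{Q(Y|J)}.$$

When $Q=P_{Y|J}$, this is the bracket in (5).

For $\eta\ge0$, let $\mathcal S_\eta$ be the set of distributions of $(X,J,Y_0,Y_1,V)$, with $|\mathcal V|\le|\mathcal X||\mathcal J||\mathcal Y|(|\mathcal Y|+2)+2$, such that:

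- $(X,J,Y_b)\sim P_X\Gamma W$ for $b=0,1$;
- $J$ is a function of $V$;
- $I(Y_0\wedge Y_1|V)\le\eta$.

This set is compact. On it, define the continuous functions

$$\hat P_b(x,j,y):=\sum_vP_V(v)P_{XJ|V}(x,j|v)P_{Y_b|V}(y|v),\qquad D_b:=D(\hat P_b\|P_{XJ}Q).$$

Thus $\hat P_b$ describes an input and an output drawn independently from their posteriors given $V$.

**Theorem 1.** For every $W,\Gamma,Q$ as above and every $0<\eta\le1$,

$$C^{\mathtt a}_{\mathtt{OT}}(W)\le\max_{\mathcal S_\eta}\Big[u(P_X)-\frac{\eta}{2\log|\mathcal Y|}\max(D_0,D_1)\Big].$$

*Proof:* Fix $W'$ and a sequence of protocols that achieves rate $R$ over $W\times W'$. Let $A=(K_0,K_1,X^n,X'^n)$ and $\Omega=(Y^n,Y'^n)$. For the analysis only, draw each $J_i$ from $\Gamma(\cdot|X_i)$ with fresh randomness, and put $\Phi=(\Pi,J^n)$. Let $P_b$ be the distribution of $(A,\Omega,\Phi)$ given $B=b$.

*Step 1: A useless channel.* Let $Q'$ be the capacity-achieving output distribution of $W'$, so that $D(W'(\cdot|x')\|Q')\le C(W')$ for all $x'$. Define $Q_b$ like $P_b$, except that the $i$th pair of outputs is drawn from $Q(\cdot|J_i)\times Q'$. The strategies are extended arbitrarily to histories that were impossible before.

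Collecting the factors that belong to each party gives

$$P_b=\alpha(a,\phi)\beta_b(\omega,\pi)\prod_iW(y_i|x_i)W'(y_i'|x_i'),$$

$$Q_b=\alpha(a,\phi)\beta_b(\omega,\pi)\prod_iQ(y_i|j_i)Q'(y_i').$$

Hence $A$ and $\Omega$ are independent given $\Phi$ under $Q_b$. It follows that every distribution $\tilde P$ of $(A,\Omega,\Phi)$ satisfies

$$D(\tilde P\|Q_b)=I_{\tilde P}(A\wedge\Omega|\Phi)+D(\tilde P_\Phi\tilde P_{A|\Phi}\tilde P_{\Omega|\Phi}\|Q_b).\tag{7}$$

*Step 2: Two receivers.* Let $c=\sum_{a,\phi}\min_bP_b(a,\phi)$. By (3), $c\ge1-2\delta_2$. Define

$$P(a,\phi,\omega_0,\omega_1):=\frac{\min_bP_b(a,\phi)}{c}\,P_0(\omega_0|a,\phi)\,P_1(\omega_1|a,\phi).$$

Unless indicated otherwise, all quantities below refer to $P$. Under $P$, we have the Markov chain $\Omega_0-(A,\Phi)-\Omega_1$, and $J^n$ is still generated from $X^n$ by $\Gamma$ independently of the rest. The distribution of $(A,\Omega_b,\Phi)$ is at most $P_b/c$ pointwise and is within $2\delta_2$ of $P_b$.

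Let $\tau$ be uniform on $[n]$, and write $(X,J,Y_0,Y_1)$ for the symbols at time $\tau$. The distribution of $(X,J,Y_b)$ is within $o(1)$ of $P_X\Gamma W$. Since $|\log(P_b/Q_b)|=O(n)$ on the support of $P_b$,

$$D(P_{A\Omega_b\Phi}\|Q_b)\le n\,\mathbb E_{P_X\Gamma W}\log\frac{W(Y|X)}{Q(Y|J)}+nC(W')+o(n).\tag{8}$$

*Step 3: The two losses.* Put

$$\iota:=I(\Omega_0\wedge\Omega_1|\Phi),\qquad\lambda_b:=D(P_\Phi P_{A|\Phi}P_{\Omega_b|\Phi}\|Q_b).$$

By (1) and Fano's inequality, $H(K_b|\Omega_b,\Pi)\le o(1)\,l+1$. By (2) and the uniform continuity of entropy, $H(K_b|\Omega_{\bar b},\Pi)\ge(1-o(1))l-O(1)$. Therefore

$$\begin{aligned}
nR-o(n)&\le I(A,J^n\wedge\Omega_b|\Omega_{\bar b},\Pi)\\
&=I(J^n\wedge\Omega_b|\Omega_{\bar b},\Pi)+I(A\wedge\Omega_b|\Omega_{\bar b},\Phi)\\
&\le H(J^n|Y_{\bar b}^n)-H(J^n|X^n)+I(A\wedge\Omega_b|\Phi)-\iota,
\end{aligned}$$

where the last line uses the Markov chain. The first two terms total at most $n[H(J|Y_{\bar b})-H(J|X)]$. Applying (7) and (8) to the third term, we get, for $b=0,1$,

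$$R-C(W')\le u(P_X)-\frac{\lambda_b+\iota}{n}+o(1).\tag{9}$$

*Step 4: Wringing.* Start with an empty list $\Xi$. While some $i$ has $I(Y_{0,i}\wedge Y_{1,i}|\Phi,\Xi)>\eta$, append $(Y_{0,i},Y_{1,i})$ to $\Xi$. By the chain rule, each step lowers $I(Y_0^n\wedge Y_1^n|\Phi,\Xi)$ by more than $\eta$. This quantity is initially at most $\iota$. Hence the procedure stops with

$$H(\Xi)\le\frac{2\log|\mathcal Y|}{\eta}\,\iota.$$

Set $V=(\Phi,\Xi,\tau)$. Then $I(Y_0\wedge Y_1|V)\le\eta$, and $J$ is a function of $V$.

*Step 5: Resampling.* Let $P_b'$ be the distribution of $(A,\Omega_b,\Phi)$ when $A$ and $\Omega_b$ are redrawn independently given $(\Phi,\Xi)$. This preserves the marginals of $(A,\Phi)$ and $(\Omega_b,\Phi)$, and $I_{P_b'}(A\wedge\Omega_b|\Phi)\le H(\Xi)$. By (7),

$$D(P_b'\|Q_b)\le\lambda_b+H(\Xi)\le\frac{2\log|\mathcal Y|}{\eta}(\lambda_b+\iota).\tag{10}$$

Under $Q_b$, the distribution of $Y_i$ given $(X^i,J^i,Y^{i-1})$ is $Q(\cdot|J_i)$. Data processing, the chain rule and convexity thus give

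$$D(P_b'\|Q_b)\ge\sum_iD\big((P_b')_{X_iJ_iY_i}\,\big\|\,P_{X_iJ_i}Q\big)\ge nD_b,\tag{11}$$

because the average of $(P_b')_{X_iJ_iY_i}$ over $i$ is $\hat P_b$.

*Step 6: The limit.* Apply Carathéodory's theorem to the conditional distributions given $V=v$. It reduces $\mathcal V$ to the stated size while preserving $P_{XJY_0Y_1}$, $\hat P_0$, $\hat P_1$ and $I(Y_0\wedge Y_1|V)$. Along a subsequence, the resulting distributions converge to a member of $\mathcal S_\eta$. Now (9)–(11) bound $R-C(W')$ as claimed. ∎

## V. Lower Bound by Table Lookup

**Theorem 2.** Let $(X,V,Y_0,Y_1)$ have a joint distribution with rational probabilities, and suppose $P_{Y_0|X}=P_{Y_1|X}=W$. Then there are integers $k,M\ge2$ such that

$$C_{\mathtt{OT}}(W\times W_{k,M})-\log M\ \ge\ I(X\wedge Y_0)-I(X\wedge V)-I(Y_0\wedge Y_1|V).\tag{12}$$

The two terms subtracted on the right form the excess rate of the Zhang–Berger scheme for multiple descriptions [16].

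As an example, let $Y_0,Y_1$ be independent fair bits, let $X$ be one of them chosen at random, and let $V$ be constant. Then $W$ is the BSC with $q=\frac14$, and nothing is subtracted. The construction below works with $k=12$ and $M=4$. So $W\times W_{12,4}$ has OT capacity exactly $3-h(\frac14)$, which is its Shannon capacity.

We now prove Theorem 2.

*The Table:* Choose $N$ so that all $NP_{Y_0Y_1|XV}(y_0,y_1|x,v)$ are integers. A *tag* is an element $t=(v,\nu)$ of $\mathcal T=\mathcal V\times[N]$. Put

$$P_{T|X}(t|x)=\frac{P_{V|X}(v|x)}N,\qquad P_{T|Y_b}(t|y)=\frac{P_{V|Y_b}(v|y)}N.$$

Choose $L$ so that $LP_{T|X}(t|x)/W(y|x)$ is an integer whenever it is defined. Choose $M\ge2$ so that all $MP_{T|Y_b}(t|y)$ are integers. Fix public maps $g_{b,y}:[M]\to\mathcal T$ with $|g_{b,y}^{-1}(t)|=MP_{T|Y_b}(t|y)$.

For one channel use, $\mathcal P_1$ draws $X\sim P_X$. It then makes the following choices, each uniformly and with fresh randomness.

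1. For each $v$ with $P_{V|X}(v|X)>0$, it chooses a sequence $(\psi_0(v,\nu),\psi_1(v,\nu))_{\nu\in[N]}$ in which each pair $(y_0,y_1)$ occurs $NP_{Y_0Y_1|XV}(y_0,y_1|X,v)$ times.
2. For each $(b,y)$ with $W(y|X)>0$, it chooses a map $\varphi_{b,y}:[L]\to\mathcal T$ that takes each value $t$ with $\psi_b(t)=y$ exactly $LP_{T|X}(t|X)/W(y|X)$ times. These multiplicities sum to $L$, because $P_{Y_b|X}=W$.
3. For each $(b,y,t)$ with $P_{T|Y_b}(t|y)>0$, it chooses $\chi_{b,y}(t)\in g_{b,y}^{-1}(t)$.

Let $\Theta=(X,\psi,\varphi,\chi)$. The table has $k=2|\mathcal Y|L$ entries. Entry $(b,y,s)$ is $\chi_{b,y}(\varphi_{b,y}(s))$ if $W(y|X)>0$, and is $1$ otherwise.

Next, $\mathcal P_1$ sends $X$ over $W$, and $\mathcal P_2$ receives $Y$. The receiver draws $S$ uniformly from $[L]$, looks up the entry $U$ at $(B,Y,S)$, and announces $T=g_{B,Y}(U)$. Its data are $Z=(Y,S,U)\in\mathcal Z$.

Let $R^\circ$ be $\log M$ plus the right side of (12).

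**Lemma 3.** There is a joint distribution of $(\Theta,T,Z_0,Z_1)$ such that, for $b=0,1$:

(a) given $B=b$, the triple $(\Theta,T,Z)$ is distributed as $(\Theta,T,Z_b)$;

(b) given $(\Theta,T)$, the variables $Z_0,Z_1$ are independent, and each is uniform on its support;

(c) $H(Z_b|Z_{\bar b},T)-H(Z_b|\Theta,T)=R^\circ$.

*Proof:* Fix $\Theta$ and $B=b$. Tag $t$ is announced exactly when $Y=\psi_b(t)$ and $S\in\varphi_{b,Y}^{-1}(t)$. This has probability $P_{T|X}(t|X)$, which depends neither on $b$ nor on $(\psi,\varphi,\chi)$.

Define $Z_b=(Y_b,S_b,U_b)$ by $Y_b=\psi_b(T)$ and $U_b=\chi_{b,Y_b}(T)$, with the $S_b$ drawn independently and uniformly from $\varphi_{b,Y_b}^{-1}(T)$. This gives (a) and (b).

Let $V$ be the first component of $T$. Since the sequences in the first choice are in uniformly random order, $(X,V,Y_0,Y_1)$ has the prescribed distribution and is independent of the second component of $T$.

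Now condition on $(X,T,\psi)$. The maps $\varphi_{0,Y_0}$ and $\varphi_{1,Y_1}$ are independent, and their distributions are invariant under permutations of $[L]$. So $S_0,S_1,U_0,U_1$ are independent, with $S_b$ uniform on $[L]$ and $U_b$ uniform on $g_{b,Y_b}^{-1}(T)$. Thus

$$\begin{aligned}
H(Z_b|Z_{\bar b},T)&=H(Y_b|Y_{\bar b},V)+\log L+\log M-H(T|Y_b),\\
H(Z_b|\Theta,T)&=\log L-H(T|X)+H(Y_b|X).
\end{aligned}$$

Subtracting, and using $H(T|X)-H(T|Y_b)=I(V\wedge Y_b)-I(V\wedge X)$, gives (c). ∎

*Extraction of OT:* We may assume $R^\circ>0$. Fix a small $\Delta>0$, and set $m=\lfloor n(1-\Delta)\rfloor$ and $l=\lfloor m(R^\circ-3\Delta)\rfloor$.

> **Protocol 1: OT by table lookup.** Steps involving $b$ are done for $b=0,1$. Pairs of messages are sent in the order $0,1$.
>
> 1. Repeat the above procedure $m$ times with the same $B$. Let $\mathcal A_b$ be the support of $Z_b^m$ given $(\Theta^m,T^m)$.
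> 2. $\mathcal P_1$ sets $\kappa_b=\max\{0,\lfloor\log(|\mathcal A_b|/\sqrt m)\rfloor\}$ and aborts if $\kappa_b>m(H(Z_b|\Theta,T)+\Delta)$. It announces $\kappa_b$ and uniformly random functions $G_b:\mathcal Z^m\to\{0,1\}^{\kappa_b}$ and $G_b':\mathcal Z^m\to[m^2]$.
> 3. $\mathcal P_2$ sends $C_B=G_B(Z^m)$ and a uniform dummy $C_{\bar B}\in\{0,1\}^{\kappa_{\bar B}}$.
> 4. $\mathcal P_1$ forms $\mathcal L_b=\{z\in\mathcal A_b:G_b(z)=C_b\}$. It aborts unless $1\le|\mathcal L_b|\le m^{2/3}$ and $G_b'$ is injective on $\mathcal L_b$. It announces the set $G_b'(\mathcal L_b)$.
> 5. $\mathcal P_2$ sends $C_B'=G_B'(Z^m)$ and a uniform dummy $C'_{\bar B}\in G'_{\bar B}(\mathcal L_{\bar B})$.
> 6. $\mathcal P_1$ finds $\hat Z_b\in\mathcal L_b$ with $G_b'(\hat Z_b)=C_b'$. It sends a universal hash function $F$ into $\{0,1\}^l$, together with $K_b\oplus F(\hat Z_b)$. Then $\mathcal P_2$ decrypts $K_B$ with $F(Z^m)$.

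We compare the protocol with an *ideal run*, in which $C_b=G_b(Z_b^m)$ and $C_b'=G_b'(Z_b^m)$ for both $b$, and the receiver holds $Z_B^m$.

By Lemma 3(b) and the leftover hash lemma, replacing the ideal $C_{\bar B}$ by the dummy costs at most $\frac12m^{-1/4}$ in variational distance. (It costs nothing if $\kappa_{\bar B}=0$.) Given both parties' views after Step 4, the ideal $Z_{\bar B}^m$ is uniform on $\mathcal L_{\bar B}$. Hence the dummy in Step 5 has exactly the ideal conditional distribution. It therefore suffices to check (1)–(3) in the ideal run.

The sender's view in the ideal run is independent of $B$, which gives (3).

An abort in Step 2 has vanishing probability by the law of large numbers. For Step 4, we have $Z_b^m\in\mathcal L_b$ and $\mathbb E|\mathcal L_b|\le1+2\sqrt m$. On a list of size at most $m^{2/3}$, the function $G_b'$ has a collision with probability at most $m^{-2/3}$. So this abort also has vanishing probability. Without an abort, $\hat Z_b=Z_b^m$, which gives (1).

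For (2), let $B=b$, and regard $G_0,G_1$ as truncations of random functions of fixed output length. Before Step 6, the receiver's view is determined by $(Z_b^m,T^m)$, independent randomness, and one additional message. That message consists of $C_{\bar b}$, $C'_{\bar b}$, $\kappa_0$, $\kappa_1$, the two sets of Step 4, and the abort flags. Its length is at most $m(H(Z_{\bar b}|\Theta,T)+\Delta)+o(m)$.

By Lemma 3(c) and privacy amplification, $F(Z_{\bar b}^m)$ is asymptotically uniform and independent of this view and of $F$. The ciphertext of $K_b$ adds nothing, because $K_b$ is uniform and independent. This gives (2). Letting $\Delta\downarrow0$ proves Theorem 2. ∎

The next lemma lets us treat irrational parameters.

**Lemma 4.** Let $\tilde W$ be $W$ followed by a channel on $\mathcal Y$ that changes each symbol with probability at most $\epsilon<\frac12$. For every $W'$,

$$C_{\mathtt{OT}}(W\times W')\ge C_{\mathtt{OT}}(\tilde W\times W')-h(\epsilon)-\epsilon\log|\mathcal Y|.$$

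*Proof:* The receiver adds the extra noise itself, and the parties run a protocol for $\tilde W\times W'$ on random strings. The sender's view is unchanged. The receiver also knows the original outputs. With probability tending to one, these are described by $n(h(\epsilon)+\epsilon\log|\mathcal Y|)+o(n)$ further bits. The parties remove this leakage by privacy amplification of both strings, and use the results as one-time pads. ∎

## VI. The Threshold

### A. Binary Symmetric Erasure Channel

Let $W_{p,q}$ erase its input with probability $p$, and otherwise act as the BSC with crossover probability $q$. Its Shannon capacity is $(1-p)(1-h(q))$. For $p\ge\frac12$, this is also its OT capacity [4]. In this subsection, inputs are $\pm1$ and the erasure symbol is $0$.

Put $\theta=1/\sqrt2$ and $\zeta=\sqrt2-1$, so that $1-\zeta^2=2\zeta=4q^*$. The following inequality is proved in the Appendix.

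**Lemma 5.** Let $Y_0,Y_1\in\{-1,0,1\}$ be independent, and let $Y_+=Y_0+Y_1$. Then

$$\mathbb E\,|Y_+-\theta\,\mathbb EY_+|\le1+\zeta^2\big(\mathbb E|Y_0|+\mathbb E|Y_1|-1\big).$$

**Theorem 6.** Let $0\le p,q\le\frac12$ and $\gamma=(1-2p)q^*-(1-p)q$.

(a) If $\gamma>0$, then $C_{\mathtt{OT}}(W_{p,q})\le C^{\mathtt a}_{\mathtt{OT}}(W_{p,q})\le C(W_{p,q})-\gamma^4/4$.

(b) If $\gamma\le0$, then $C^{\mathtt a}_{\mathtt{OT}}(W_{p,q})=C(W_{p,q})$, and erasure side channels suffice. If $\gamma<0$ and $p,q$ are rational, a single $W_{k,M}$ attains the supremum.

*Proof:* (a) Let $d=C(W_{p,q})-C^{\mathtt a}_{\mathtt{OT}}(W_{p,q})$. Apply Theorem 1 with constant $J$, with $Q$ the output distribution of the uniform input, and with $\eta=\gamma^2/(2\ln2)$. Then $u\equiv C(W_{p,q})$, so some member of $\mathcal S_\eta$ has $D_0,D_1\le2d\log3/\eta$.

Write $c(V)=\theta\,\mathbb E[Y_+|V]$. Since $|X|=1$,

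$$2(1-p)(1-2q)=\mathbb E[XY_+]\le\mathbb E|Y_+-c(V)|+\mathbb E[Xc(V)].\tag{13}$$

In the first term on the right, the integrand lies in $[0,4]$. By Pinsker's inequality, making $Y_0,Y_1$ independent given $V$ changes this term by at most $4\sqrt{\eta\ln2/2}=2\gamma$. By Lemma 5, the term is thus at most $1+\zeta^2(1-2p)+2\gamma$.

The second term is $\theta\sum_b\mathbb E_{\hat P_b}[XY]$. Under $P_X\times Q$, the product $XY$ has mean zero. Pinsker's inequality bounds the term by

$$\theta\sum_b\sqrt{2D_b\ln2}\le\sqrt{8d\ln3/\eta}.$$

Since $2(1-p)(1-2q)-1-\zeta^2(1-2p)=4\gamma$, inequality (13) yields $2\gamma\le\sqrt{8d\ln3/\eta}$. Hence $d\ge\gamma^4/(4\ln2\ln3)\ge\gamma^4/4$.

(b) We use the distribution from the binary example in [14]. Let $V_1$ be a uniform sign. Independently for $b=0,1$, let $Y_b=V_1$ with probability $w_b$, and $Y_b=-V_1$ otherwise. Let $X=V_1$ if $Y_0=Y_1=V_1$, and $X=-V_1$ otherwise. Finally, exchange $Y_0$ and $Y_1$ according to a fair coin $V_2$.

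Then $X$ is uniform, and each $Y_b$ is a BSC output of $X$ with crossover probability

$$e=\tfrac12(w_0+w_1)-w_0w_1.\tag{14}$$

If $w_0w_1=\frac12$, then $(V_1,V_2)$ is independent of $X$. Moreover, $e\to q^*$ as rational such $w_0,w_1$ tend to $1/\sqrt2$.

Suppose $\gamma<0$ and $p,q$ are rational. Choose such $w_0,w_1$ with $(1-2p)e<(1-p)q$. With probability $1-2p$, use the distribution above. With probability $p$ each, take a uniform $X$ and $(Y_0,Y_1)=(X,0)$ or $(0,X)$. Let $V$ record which case occurred, together with $(V_1,V_2)$ in the first case.

Each $Y_b$ is now a BSEC output with erasure probability $p$ and crossover probability below $q$. Independent sign flips with a rational probability raise the crossover probability to $q$. We have $I(X\wedge V)=I(Y_0\wedge Y_1|V)=0$, so Theorem 2 attains $C(W_{p,q})$.

For general $p,q$ with $\gamma\le0$, the case $q=\frac12$ is trivial. Otherwise, take rational $\tilde p\in[p,\frac12]$ and $\tilde q\in(q,\frac12]$ tending to $p$ and $q$. These have $\gamma<0$, and Lemma 4 completes the proof. ∎

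### B. Binary Symmetric Channel

For small $q$, the tension bound is already below $1-h(q)$. Improving on it there requires a nonconstant $J$ in Theorem 1.

**Theorem 7.** Let $W$ be the BSC with crossover probability $q$.

(a) If $0<q<q^*$, then $C_{\mathtt{OT}}(W)\le C^{\mathtt a}_{\mathtt{OT}}(W)<C_{\mathtt{RP}}(W)$.

(b) If $q^*\le q\le\frac12$, then $C^{\mathtt a}_{\mathtt{OT}}(W)=C_{\mathtt{RP}}(W)=1-h(q)$.

*Proof:* Part (b) follows from Theorem 6(b) and (6). For (a), we use the alphabet $\{0,1\}$ and put

$$f(a)=2h\big(q+(1-2q)a\big)-h(a)-h(q).$$

For uniform $X$, the bracket in (5) equals $\mathbb Ef(\Pr(X=1|J))$. Hence $C_{\mathtt{RP}}(W)\ge\min f$. By symmetry, $f$ has a minimizer $a\in[0,\frac12]$. We show that $C^{\mathtt a}_{\mathtt{OT}}(W)<f(a)$.

If $a=\frac12$, this is Theorem 6(a). Otherwise $0<a<\frac12$ and $f'(a)=0$, because $f'(0+)=-\infty$. Put $r=q+(1-2q)a$, and let $\Gamma$ and $Q$ be BSCs with crossover probabilities $a$ and $r$. Since $\Pr(J\ne Y)=r$ for every input distribution,

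$$u(P_X)=H(J|Y)-h(a)+h(r)-h(q)\le f(a).$$

Equality requires $J\oplus Y$ to be independent of $Y$. The covariance of $(-1)^{J\oplus Y}$ and $(-1)^Y$ is $4q(1-q)(1-2a)\mathbb E(-1)^X$. So equality forces $X$ to be uniform.

Suppose that $C^{\mathtt a}_{\mathtt{OT}}(W)\ge f(a)$. By Theorem 1, every $\mathcal S_\eta$ with $0<\eta\le1$ has a member with uniform $X$ and $D_0=D_1=0$. By compactness, so does $\mathcal S_0$.

Condition that member on $J=0$, and call the result $P$. Then $P_X(1)=a$, $P_{Y_b|X}=W$, and $Y_0,Y_1$ are independent given $V$. Writing $P_Y$ for the common distribution of $Y_0$ and $Y_1$, the equality $D_b=0$ gives

$$\sum_vP_V(v)P_{X|V}(x|v)P_{Y_b|V}(y|v)=P_X(x)P_Y(y).\tag{15}$$

Define

$$\Lambda_X(1)=\frac1{\Lambda_X(0)}=\frac{1-a}a,\qquad\Lambda_Y(1)=\frac1{\Lambda_Y(0)}=\frac{1-r}r.$$

The tilted distribution $P^\star=\Lambda_X(X)\,P$ has the same support as $P$. Under it, $\Pr(X=1)=1-a$ and $\Pr(Y_b=1)=1-r$. Therefore

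$$\mathbb E^\star\log\frac{\Lambda_Y(Y_0)\Lambda_Y(Y_1)}{\Lambda_X(X)}=(1-2a)f'(a)=0.\tag{16}$$

Put $\rho_b=P^\star_{Y_b|V}(Y_b|V)/P_{Y_b|V}(Y_b|V)$. The ratio in (16) is the product of

$$\frac{\rho_0\rho_1}{\Lambda_X(X)},\qquad\frac{\Lambda_Y(Y_0)}{\rho_0},\qquad\frac{\Lambda_Y(Y_1)}{\rho_1}.$$

Each of these has mean one under $P^\star$. For the first, the mean is $\mathbb E[\rho_0\rho_1]$, which is one by conditional independence under $P$. For the other two, (15) gives

$$\sum_{v,y}P_V^\star(v)P_{Y_b|V}(y|v)\Lambda_Y(y)=\mathbb E\Lambda_X(X)\cdot\mathbb E\Lambda_Y(Y_b)=1.$$

By (16) and the equality case of Jensen's inequality, all three factors equal one almost surely. Thus $\Lambda_X(X)=\Lambda_Y(Y_0)\Lambda_Y(Y_1)$ almost surely. The left side is never one, so $Y_0=Y_1$. Comparing both sides with one then gives $X=Y_0$, which contradicts $q>0$. ∎

### C. Z-Channel

**Proposition 8.** If $W(1|0)=0$ and $W(1|1)=w$ on binary alphabets, then $C^{\mathtt a}_{\mathtt{OT}}(W)=C_{\mathtt{RP}}(W)$.

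*Proof:* Let $\Pr(X=1)=a$, and couple the two outputs so that

$$\Pr(Y_0=Y_1=1\mid X=1)=\max\{aw^2,\,2w-1\}.$$

The quantity $R(a,w)=I(X\wedge Y_0)-I(Y_0\wedge Y_1)$ is continuous. By Theorem 2 with constant $V$, and by Lemma 4, $C^{\mathtt a}_{\mathtt{OT}}(W)\ge R(a,w)$. In view of (6), it suffices to show that, for each $a>0$, some $J$ makes the bracket in (5) equal to $R(a,w)$.

If $aw^2\ge2w-1$, the outputs are independent, and a constant $J$ works.

Otherwise $X=Y_0\vee Y_1$. Expanding $I(X,Y_1\wedge Y_0)$ in two ways gives

$$I(X\wedge Y_0)-I(Y_0\wedge Y_1)=H(X|Y_1)-I(Y_0\wedge Y_1|X).\tag{17}$$

Generate a binary $J$ from $X$ so that $\Pr(X=1|J=0)=0$ and $\Pr(X=1|J=1)=(2w-1)/w^2$. This is possible because $a<(2w-1)/w^2\le1$. The outputs are independent given $J$, so the conditional version of (17) reads

$$I(X\wedge Y_0|J)=H(X|Y_1,J)-I(Y_0\wedge Y_1|X).$$

Subtracting this from (17) gives $R(a,w)=I(X\wedge J|Y)+I(X\wedge Y|J)$. ∎

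## VII. Discussions

We have shown that the tension bound is not tight for the BSC at any $0<q<q^*$. For $q^*\le q\le\frac12$, and for every Z-channel, no upper bound that satisfies (4) can improve on it.

The gap that we prove is numerically small, and the compactness argument in Theorem 7 gives no explicit value. Near the threshold, a small gap is unavoidable for bounds that satisfy (4). Indeed, for $q\le q^*$, take $w_0=w_1=w=(1+\sqrt{1-4q})/2$ in (14). Theorem 2 and Lemma 4 then give $C^{\mathtt a}_{\mathtt{OT}}\ge h(w^2)-h(q)$. Together with Theorem 6, this shows that, as $q\uparrow q^*$,

$$\tfrac14(q^*-q)^4\le1-h(q)-C^{\mathtt a}_{\mathtt{OT}}\le O\big((q^*-q)^2\big).$$

We have not shown that $q^*$ is the threshold without assistance. For each $q^*\le q<\frac12$, our results leave two possibilities. Either the BSC alone has OT capacity $1-h(q)$, or the OT capacity is strictly superadditive on that BSC and an erasure channel.

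## Appendix: Proof of Lemma 5

Fix the means $m_b=\mathbb EY_b$. Both sides are then affine in each of the two distributions. So we may assume that each distribution is extreme among those with its mean, that is, supported on $\{-1,1\}$, $\{0,1\}$ or $\{0,-1\}$. We may also exchange the variables or negate both. Put $c=\theta(m_0+m_1)$, and note that $(1-\theta)^2=\zeta^2/2$.

*Case 1: Both variables are supported on $\{-1,1\}$.* Assume $z=(m_0+m_1)/2\ge0$, so that $0\le c=\sqrt2z<2$. Using $m_0m_1\le z^2$,

$$\begin{aligned}
\mathbb E|Y_+-c|&=1+c\big(\tfrac12-z\big)+m_0m_1\big(1-\tfrac c2\big)\\
&\le1+\theta z-\zeta z^2-\theta z^3\\
&=1+\zeta^2-\theta(z-\zeta)^2(z+\sqrt2)\ \le\ 1+\zeta^2.
\end{aligned}$$

*Case 2: $Y_0\in\{-1,1\}$ and $Y_1\in\{0,1\}$.* We must bound

$$E:=(1-m_1)\,\mathbb E|Y_0-c|+m_1\,\mathbb E|Y_0-(c-1)|$$

by $1+\zeta^2m_1$. Here $\mathbb E|Y_0-x|$ equals $1-m_0x$ for $|x|\le1$, and $|m_0-x|$ otherwise.

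If $0\le c\le1$, then

$$E=1-\theta m_0^2+(1-\theta)m_0m_1\le1+\frac{\zeta^2m_1^2}{8\theta}\le1+\zeta^2m_1.$$

If $c<0$, then $-1\le m_0\le c$, and

$$E=(1-m_1)(1-m_0c)+m_1(1+m_0-c)\le1.$$

If $c>1$, then $m_0>0$ and $c-m_0\le\theta m_1\le1$, so

$$E=(1-m_1)(c-m_0)+m_1\big(1-m_0(c-1)\big)\le1.$$

*Case 3: Each variable is supported on $\{0,1\}$ or $\{0,-1\}$.* With $s=|m_0|+|m_1|$,

$$\mathbb E(Y_+-c)^2\le s-\frac{s^2}2+\frac{\zeta^2s^2}2=s-\zeta s^2\le\frac1{4\zeta}<4\zeta^2.$$

Hence $\mathbb E|Y_+-c|<2\zeta=1-\zeta^2$, which is at most the right side of the lemma. ∎

## References

[1] J. Kilian, "Founding cryptography on oblivious transfer," *Proc. STOC*, 1988.

[2] C. Crépeau and J. Kilian, "Achieving oblivious transfer using weakened security assumptions," *Proc. FOCS*, 1988.

[3] A. C. A. Nascimento and A. Winter, "On the oblivious-transfer capacity of noisy resources," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

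[4] R. Ahlswede and I. Csiszár, "On oblivious transfer capacity," in *Information Theory, Combinatorics, and Search Theory*, LNCS 7777, 2013.

[5] V. M. Prabhakaran and M. M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] K. S. Rao and V. M. Prabhakaran, "A new upperbound for the oblivious transfer capacity of discrete memoryless channels," *Proc. ITW*, 2014; arXiv:1405.2049.

[7] S. Suda, S. Watanabe, and H. Yamaguchi, "An improved lower bound on oblivious transfer capacity via interactive erasure emulation," *Proc. ISIT*, 2024; arXiv:2401.14965.

[8] S. Suda and S. Watanabe, "An improved lower bound on oblivious transfer capacity using polarization and interaction," *Proc. ISIT*, 2025; arXiv:2501.11883.

[9] S. Koyama and S. Watanabe, "A new lower bound on oblivious transfer capacity via reverse reconciliation," arXiv:2612.46743.

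[10] G. Mergen, "Oblivious transfer capacity of the binary symmetric channel: Low-noise and tension bounds," preprint, Dec. 2026, as cited in [9].

[11] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[12] G. Dueck, "The strong converse of the coding theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 6, 1981.

[13] R. Ahlswede, "The rate-distortion region for multiple descriptions without excess rate," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[14] A. El Gamal and T. M. Cover, "Achievable rates for multiple descriptions," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[15] T. Berger and Z. Zhang, "Minimum breakdown degradation in binary source encoding," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[16] Z. Zhang and T. Berger, "New results in binary multiple descriptions," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

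[17] A. Winter and D. Yang, "Potential capacities of quantum channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[18] H. Tyagi and S. Watanabe, *Information-theoretic Cryptography*. Cambridge University Press, 2023.

[19] Y. Wang and P. Ishwar, "Bootstrapped oblivious transfer and secure two-party function computation," arXiv:0902.0822.

[20] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[21] M. Naor, R. Ostrovsky, R. Venkatesan, and M. Yung, "Perfect zero-knowledge arguments for NP using any one-way permutation," *J. Cryptology*, vol. 11, 1998.
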